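# Economies of scale in robust generalized Nash equilibrium seeking with planar or curved uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games in which $N$ players share a linear constraint whose coefficients range over convex sets in $\mathbb R^n$, with $n$ fixed. The usual distributed method replaces each set by a polytope of accuracy $\eta$ and uses on the order of $\eta^{-(n-1)/2}$ multipliers per player. We show that the players can share this cost. Suppose that the sets are affine images of $\tau$ convex shapes, which are arbitrary if $n=2$ and have curvature bounded above and below if $n\ge3$. Without knowing the cost functions, we construct a random sparse linear system with
$$\big(N+\tau\eta^{-(n-1)/2}\big)\,e^{O(\sqrt{\ell\ln\ell})},\qquad \ell=\ln\frac{N}{\eta\beta},$$
rows. For each strongly monotone game with compact action sets and a sufficient Slater margin, it yields, with probability at least $1-\beta$, exactly the variational equilibrium of a polyhedral model of accuracy $\eta$. If $N\ge\tau\eta^{-(n-1)/2}$ and $N/\beta$ is polynomial in $1/\eta$, this leaves $\eta^{-o(1)}$ multipliers per player. For some shapes, every player-by-player linear description with the same approximation guarantee needs $\eta^{-(n-1)/4+o(1)}$. A distributed algorithm, using communication links prescribed by the system, converges to the equilibrium.

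**Keywords:** Distributed algorithm; Generalized Nash equilibrium; Uncertainty; Coupled constraint; Extended formulation

## 1. Introduction

Players who share a resource face a coupled constraint, and the generalized Nash equilibrium (GNE) is the standard solution concept for them. With known constraint data, a variational GNE can be found by distributed primal–dual dynamics (Liang, Yi, & Hong, 2017). With uncertain data, one may require feasibility in the worst case, in the spirit of robust game theory (Aghassi & Bertsimas, 2006).

Chen, Ming, Hong, and Yi (2021) treated convex uncertainty sets that have no analytic description. They replaced each set by an inscribed polytope, dualized the worst case, and gave each player one multiplier per facet. Xu, Chen, and Qi (2023) studied the approximation error further. Related reformulations appear in Fochesato, Fabiani, and Lygeros (2023) and Peng, Chen, Belgioioso, and Johansson (2026). Chen et al. pointed out the price of their method: higher accuracy enlarges every player's dynamics. Accuracy $\eta$ takes on the order of $\eta^{-(n-1)/2}$ facets in the worst case, and positively curved sets attain this order (Dudley, 1974; Bronstein, 2008).

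Auxiliary variables can lower the price for a single set. Balls need only $O(\ln(1/\eta))$ inequalities in fixed dimension (Ben-Tal & Nemirovski, 2001). Random polytopes inscribed in a sphere need about the square root of their number of vertices (Kwan, Sauermann, & Zhao, 2022). For sets without special structure, however, counting arguments force a power of $1/\eta$ (compare Rothvoß, 2013; Fiorini, Rothvoß, & Tiwary, 2012).

A game raises a further question: must $N$ players pay this price $N$ times? Their uncertain parameters vary independently, so the set to be described is a Cartesian product. Boolean circuits can evaluate many copies of a hard function for about the cost of one (Uhlig, 1974). For linear descriptions, Liu (2026) constructed particular polytopes whose products allow unbounded savings. We know of no earlier result that removes the polynomial cost per factor for a broad class of convex sets.

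Our contributions are as follows. They assume that the uncertainty sets are affine images of $\tau$ shapes that are planar or uniformly curved.

- We construct a random sparse system in which the polynomial cost is paid once per shape, and each player adds a subpolynomial cost (Theorem 1). Its projection always lies in a fixed product of $\eta$-accurate polytopes, and contains any given point of that product with high probability.
- We show that separate systems for the individual players cannot do this, even with auxiliary variables and randomization (Theorem 2).
- For strongly monotone games with compact action sets and a Slater margin, we give a distributed algorithm on links prescribed by the system. With high probability it converges to exactly the equilibrium of the uncompressed polyhedral model, which is feasible for every realization of the uncertainty (Theorem 3).

The construction draws on several known ideas: hierarchies of shape-adapted regions (Arya, da Fonseca, & Mount, 2017), hashed routing in butterfly networks (Ranade, 1991), linear hashing (Alon et al., 1999), filters for small sets (Bloom, 1970), and the link between monotone computation and linear lifts (Hrubeš, 2020). Goemans (2015) used sorting networks to build small lifts. What is new here is a linear description of a convex set that tolerates the errors of a relaxed table lookup, together with one lookup network that serves all players. The bounds are asymptotic and their constants are large.

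Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 constructs the shared approximation, Section 5 analyzes the algorithm, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf B_r(v)$ for the closed ball of radius $r$ about $v$, and $\mathbf 1$ for a vector of ones. Vector inequalities are componentwise. The support function of a set $V$ is $\sigma_V(\xi)=\sup_{a\in V}\xi^{\mathrm T}a$.

A *lifted polyhedron with $m$ rows* is a set
$$\{a:\ Da+Ew\le d\ \text{ for some } w\},\qquad d\in\mathbb R^m. \tag{1}$$
An equation counts as two rows.

The problem $\mathrm{VI}(K,F)$ asks for $x\in K$ with $F(x)^{\mathrm T}(x'-x)\ge0$ for all $x'\in K$. Its solution exists and is unique if $K$ is nonempty, compact and convex and $F$ is continuous and strongly monotone (Facchinei & Pang, 2003). We use three more standard facts.

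**(F1)** Every $p$-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one (Auerbach's lemma). For such a basis $\psi_1,\dots,\psi_p$, the convex hull of the vectors $\pm p\psi_i$ contains the unit ball.

**(F2)** A compact convex subset of the unit disc is within Hausdorff distance $\delta$ of an inscribed polygon with $O(1+\delta^{-1/2})$ vertices (Bronstein, 2008).

**(F3)** Let $\Phi$ be continuous and monotone on a closed convex set $\mathcal W$, with normal cone $\mathcal N_{\mathcal W}$. From each point of $\mathcal W$, the inclusion $\dot z\in-\Phi(z)-\mathcal N_{\mathcal W}(z)$ has a unique solution, which is Lipschitz on $[0,\infty)$. Its right derivative is the projection of $-\Phi(z)$ onto the tangent cone of $\mathcal W$ (Rockafellar, 1970; Brézis, 1973, Theorem 3.1).

## 3. Problem formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\mathbb R^n$, where $n\ge2$. Let $\boldsymbol x$ be the action profile and $\boldsymbol\Omega=\prod_i\Omega_i$. Given the other actions $\boldsymbol x_{-i}$, player $i$ solves
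$$\min_{x_i\in\Omega_i}J_i(x_i,\boldsymbol x_{-i})\quad\text{s.t.}\quad\sum_{j=1}^Na_j^{\mathrm T}x_j\le b_0\quad\text{for all }a_j\in\mathcal U_j. \tag{2}$$
The constraint is equivalent to $\sum_j\sigma_{\mathcal U_j}(x_j)\le b_0$. We call $b_0$ the capacity. Let $F(\boldsymbol x)$ stack the gradients $\nabla_{x_i}J_i(\boldsymbol x)$.

**Definition 1.** A feasible profile is an *$\varepsilon$-GNE* if no player can lower its cost by more than $\varepsilon$ through a feasible unilateral deviation. A *variational GNE* is a solution of $\mathrm{VI}(K,F)$, where $K$ is the set of feasible profiles.

**Assumption 1.**

- Each $\Omega_i$ is compact and convex, and $J_i$ is convex and differentiable in $x_i$.
- $F$ is continuous and $\omega$-strongly monotone on $\boldsymbol\Omega$.
- For some $\mu>0$ and $\bar{\boldsymbol x}\in\boldsymbol\Omega$, we have $\sum_i\sigma_{\mathcal U_i}(\bar x_i)\le b_0-N\mu$.

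**Definition 2.** Let $0<r\le1/2$. A compact convex set $V$ with $\mathbf B_r(0)\subseteq V\subseteq\mathbf B_1(0)$ is an *$r$-admissible shape* if either $n=2$, or for each unit vector $\xi$ there is a point $v$ with
$$\mathbf B_r(v-r\xi)\subseteq V\subseteq\mathbf B_{1/r}(v-\xi/r). \tag{3}$$

**Assumption 2.** $\mathcal U_i=\bar a_i+M_iV_i$, where $\bar a_i\in\mathbb R^n$ and $M_i\in\mathbb R^{n\times n}$ are arbitrary, and $V_1,\dots,V_N$ come from a list of $\tau\le N$ shapes that are $r$-admissible.

By John's theorem, every nonempty compact convex set in the plane is an affine image of a $1/2$-admissible shape. By Blaschke's rolling theorems, every convex body with a $C^2$ boundary of positive curvature is an affine image of an $r$-admissible shape for some $r$ (Schneider, 2014). No symmetry or analytic formula is required.

Suppose that $\prod_i\mathcal U_i$ is replaced by a nonempty lifted polyhedron $\boldsymbol R\subset\mathbb R^{nN}$ of the form (1). By linear programming duality, the constraint in (2) becomes
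$$d^{\mathrm T}\lambda\le b_0,\qquad D^{\mathrm T}\lambda=\boldsymbol x,\qquad E^{\mathrm T}\lambda=0,\qquad\lambda\ge0. \tag{4}$$
There is one multiplier for each row. Our task is to make this system small, without knowledge of the costs, while preserving the equilibrium.

## 4. Problem approximation

We proceed in three steps:

1. Encode the supporting halfspaces of a shape in a tree, so that each point of the shape is near only a few nodes.
2. Build a linear system through which many players can consult one table.
3. Let each player's inequalities follow the nearby nodes, reading the tree from that table.

Below, $C$ denotes constants that depend only on $n$ and $r$.

**Theorem 1.** *Let Assumption 2 hold and let $\eta,\beta\in(0,1/10]$. Put*
$$\ell=\ln\frac N{\eta\beta},\qquad H=\exp\big(C\sqrt{\ell\ln\ell}\big).$$
*There are deterministic polytopes $P_i$ with*
$$\mathcal U_i\subseteq P_i\subseteq\bar a_i+(1+\eta)M_iV_i, \tag{5}$$
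*and a random lifted polyhedron $\boldsymbol R\subset\mathbb R^{nN}$, such that the following hold for $\boldsymbol P=\prod_iP_i$.*

*(i) $\boldsymbol R\subseteq\boldsymbol P$ for every outcome.*

*(ii) For each fixed $\boldsymbol a\in\boldsymbol P$, $\Pr(\boldsymbol a\in\boldsymbol R)\ge1-\beta$.*

*(iii) The matrix $[D\ E]$ has at most $(N+\tau\eta^{-(n-1)/2})H$ rows and columns, with at most $H$ nonzero entries in each row and column.*

The proof needs three lemmas. Fix an $r$-admissible shape $V$. Let $\Xi$ be the boundary of $[-1,1]^2$ if $n=2$, and the unit sphere otherwise. For $\xi\in\Xi$, define the affine function
$$s_\xi(a)=\sigma_V(\xi)-\xi^{\mathrm T}a.$$
Then $0\le s_\xi\le3$ on $V$, and $V=\{a:s_\xi(a)\ge0\text{ for all }\xi\in\Xi\}$. For $\delta>0$, define a pseudometric on $\Xi$ by
$$\rho_\delta(\xi,\xi')=\max_{a\in V}\left|\ln\frac{s_\xi(a)+\delta}{s_{\xi'}(a)+\delta}\right|.$$
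The following packing estimate is proved in Appendix A.

**Lemma 1.** *Let $0<\theta\le1$ and $M\ge1$, and let $Y\subseteq\Xi$ have pairwise $\rho_\delta$-distances greater than $\theta$. Then*
$$|Y|\le C\theta^{1-n}\big(1+\delta^{-(n-1)/2}\big)\ln(2+1/\delta).$$
*Moreover, for each $\xi_0\in\Xi$, at most $C(M/\theta)^{n-1}\ln(2+1/\delta)$ points $\xi\in Y$ admit an $a\in V$ with $s_\xi(a)\le M\delta$ and $s_{\xi_0}(a)\le M\delta$.*

We now build the tree. Let $p=n+1$, let $q\ge3$ be an integer, and set
$$\theta_l=\tfrac14(8p)^{-l},\qquad\delta_l=768p^2q^{2-l},\qquad l\ge1.$$
The *nodes of level $l$* form a maximal subset of $\Xi$ with pairwise $\rho_{\delta_l}$-distances greater than $\theta_l$. Different levels are regarded as disjoint. Since $3/\delta_2=\theta_2$, levels 1 and 2 have one node each.

For each node $c'$ of level $l+1$, choose a *parent* $c$ of level $l$ with $\rho_{\delta_l}(c,c')\le\theta_l$. Then
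$$\tfrac12(s_c+\delta_l)\le s_{c'}+\delta_l\le2(s_c+\delta_l)\quad\text{on }V. \tag{6}$$

A node $c$ of level $l$ is *near* $a\in V$ if $s_c(a)\le3\delta_l$. It is *relevant* to $a$ if $s_c(a)\le15q^2\delta_l$. By (6), the parent of a near node is near, and the children and grandchildren of a near node are relevant. The nodes of levels 1 and 2 are near every point of $V$.

**Lemma 2.** *Each node $c$ of level $l$ can be given a vector $\varphi_c$ of $2p$ affine functions on $\mathbb R^n$ with the following properties.*

*(a) Let $a\in V$. If $c$ is near $a$, then $\|\varphi_c(a)\|_\infty\le5\delta_l$. Otherwise $\varphi_c(a)\ge\delta_l\mathbf 1$. Also, $s_c(a)\ge\delta_l$ implies $\varphi_c(a)\ge0$.*

*(b) If $\rho_{\delta_l}(\xi,c)\le\theta_l$, then $s_\xi$ is a convex combination of the entries of $\varphi_c$.*

*(c) If $c'$ is a child of $c$, then $\varphi_{c'}=A_{c'}\varphi_c$. Here $A_{c'}$ is row-stochastic, and its entries are integer multiples of $1/q_1$, where $q_1=128p^3q$.*

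**Proof.** On the $p$-dimensional space of affine functions, consider the norm
$$\|\psi\|_c=\max_{a\in V}\frac{|\psi(a)|}{s_c(a)+\delta_l}.$$
Let $\mathcal B_c(t)$ be the ball of radius $t$ about $s_c$ in this norm. If $\rho_{\delta_l}(\xi,c)\le\theta_l$, then $s_\xi\in\mathcal B_c(2\theta_l)$. For a child $c'$, (6) gives
$$\|\psi\|_c\le2\|\psi\|_{c'},\qquad\|\psi\|_{c'}\le2q\|\psi\|_c. \tag{7}$$
We construct $\varphi_c$ level by level so that the convex hull $\Pi_c$ of its entries satisfies
$$\mathcal B_c(4\theta_l)\subseteq\Pi_c\subseteq\mathcal B_c(16p\theta_l). \tag{8}$$
At level 1, take the functions $s_c\pm8p\theta_1\psi_i$, with the basis from (F1).

Suppose that (8) holds for $c$, and let $c'$ be a child. Take a basis from (F1) for $\|\cdot\|_{c'}$. The $2p$ functions $s_{c'}\pm8p\theta_{l+1}\psi_i$ have a convex hull containing $\mathcal B_{c'}(8\theta_{l+1})$. By (7), their $\|\cdot\|_c$-distance from $s_c$ is at most $2\theta_l+16p\theta_{l+1}=4\theta_l$. Each is therefore a convex combination of the entries of $\varphi_c$.

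Round the weights to nonnegative multiples of $1/q_1$, keeping their sum equal to one and changing each by at most $1/q_1$. This defines $A_{c'}$ and $\varphi_{c'}$. In the norm $\|\cdot\|_{c'}$, each function moves by at most
$$2q\cdot\frac{2p}{q_1}\cdot16p\theta_l=4\theta_{l+1}.$$
Comparing support functions shows that $\Pi_{c'}\supseteq\mathcal B_{c'}(4\theta_{l+1})$. The other inclusion in (8) follows from $8p+4\le16p$.

This proves (b) and (c). Since $16p\theta_l\le1/2$, each entry of $\varphi_c$ lies between $(s_c-\delta_l)/2$ and $(3s_c+\delta_l)/2$ on $V$. This gives (a). ∎

The next lemma supplies the shared table. A user writes a key into the input variables of a *port*, and reads the labels of that key from the port's output variables. The numbers of ports and keys enter the size additively.

**Lemma 3.** *Let $\Sigma$ be an alphabet whose size $Q\ge2^{10k}$ is a power of two. Let $\mathcal K\subseteq\Sigma^k$ be a set of keys. Each key $z$ has a set of labels $\Gamma(z)\subseteq\mathcal F$, where $\mathcal F$ is finite and nonempty. Let there be $S\le Q^k$ ports, and put $\Lambda=(4k+8)^{5k}$.*

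*There is a random linear system in $[0,1]$-valued variables, including inputs $I[\pi,i,u]$ and outputs $O[\pi,f]$ for ports $\pi$, $1\le i\le k$, $u\in\Sigma$ and $f\in\mathcal F$, with the following properties.*

*(a) For every outcome, every solution satisfies*
$$1-O[\pi,f]\le\Lambda\max_i\big(1-I[\pi,i,z_i]\big)\qquad\text{for all }\pi,\ z\in\mathcal K,\ f\in\Gamma(z).$$

*(b) Fix an assignment of at most one key to each port. With probability at least $1-Q^{-k}$, there is a $\{0,1\}$-valued solution in which $I[\pi,i,u]=1$ exactly when $\pi$ has a key $z$ with $z_i=u$, and $O[\pi,f]=1$ only when $\pi$ has a key $z$ with $f\in\Gamma(z)$.*

*(c) There are at most $(S+|\mathcal K|)|\mathcal F|Q^{O(1)}$ rows and columns, each with at most $|\mathcal F|Q^{O(1)}$ nonzero entries. The exponents are absolute constants.*

**Proof.** *Step 1: the network.* Identify $\Sigma$ with a vector space over $\mathbb F_2$. Let $J\ge1$ be least with $Q^J\ge\max\{S,|\mathcal K|\}$, so that $J\le k$. Add empty ports until there are $Q^J$ of them.

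Choose independent, uniformly random $\mathbb F_2$-linear maps $h_m:\Sigma^k\to\Sigma$ for $m\in\{0,\dots,J\}\cup\mathcal T$. Here $\mathcal T$ is a set of $4k+8$ further indices, called *tags*.

At stage $j\in\{0,\dots,J\}$, divide the ports into consecutive blocks of size $Q^j$. A *junction* of stage $j$ consists of such a block and an address $(g_0,\dots,g_j)\in\Sigma^{j+1}$. There is an edge $w\to v$ between consecutive stages when the block of $v$ contains that of $w$ and the address of $v$ extends that of $w$. A key $z$ sent from port $\pi$ follows the junctions whose blocks contain $\pi$ and whose addresses are $(h_0(z),\dots,h_j(z))$.

*Step 2: the inequalities.* A rule $X\leftarrow X_1,\dots,X_t$ stands for the inequality
$$1-X\le\sum_{i=1}^t(1-X_i).$$
A rule with an empty right side forces $X=1$. We impose the following rules for all values of their free indices, with $t,t'\in\mathcal T$ and $u,u',u''\in\Sigma$. Repeated rules are listed once.

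The first rules compute hash values. Let $\iota_i(u')$ be the word with $u'$ in position $i$ and zeros elsewhere. Impose
$$Z_0[\pi,m,0]\leftarrow\emptyset,\qquad Z_i[\pi,m,u+h_m(\iota_i(u'))]\leftarrow Z_{i-1}[\pi,m,u],\ I[\pi,i,u'].$$
At a junction $v=(\{\pi\},g_0)$ of stage 0, impose
$$W_v[m,u,m',u']\leftarrow Z_k[\pi,0,g_0],\ Z_k[\pi,m,u],\ Z_k[\pi,m',u'].$$

The next rules carry keys forward. For an edge $w\to v$, where $v$ has stage $j<J$ and last address symbol $g_j$, impose
$$\begin{aligned}
X_{wv}[m,u,m',u',t]&\leftarrow W_w[t,u'',m,u],\ W_w[t,u'',m',u'],\ W_w[t,u'',j,g_j],\\
W_v[m,u,m',u']&\leftarrow\big(X_{wv}[m,u,m',u',t]\big)_{t\in\mathcal T}.
\end{aligned}\tag{9}$$

The table is stored at stage $J$. For $z\in\mathcal K$ and $f\in\Gamma(z)$, let $v$ be the last junction on the route of $z$, which does not depend on the port. Impose
$$B_v[t,h_t(z),f]\leftarrow\emptyset.$$

The remaining rules carry labels back. For every edge $w\to v$, impose
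$$\begin{aligned}
Y_{wv}[t,u,f,t']&\leftarrow B_v[t',u',f],\ W_w[t',u',t,u],\\
B_w[t,u,f]&\leftarrow\big(Y_{wv}[t,u,f,t']\big)_{t'\in\mathcal T}.
\end{aligned}\tag{10}$$
Finally, impose $O[\pi,f]\leftarrow B_v[t,u,f]$ for each junction $v=(\{\pi\},g_0)$.

Each stage has $Q^{J+1}\le Q^2(S+|\mathcal K|)$ junctions, and each junction meets at most $2Q$ edges. There are at most $Q$ stages and at most $Q$ hash maps. This proves (c).

*Step 3: proof of (a).* Start from the inputs $I[\pi,i,z_i]$. Along the route of $z$, the rules derive all the variables $W_v[m,h_m(z),m',h_{m'}(z)]$. In the reverse direction they derive all the variables $B_v[t,h_t(z),f]$, and then $O[\pi,f]$.

The derivation tree has height at most $k+4J\le5k$ above the inputs, and branching at most $4k+8$. It therefore has at most $\Lambda$ input leaves. Summing its inequalities gives (a).

*Step 4: proof of (b).* For a junction $v$ of stage $j<J$, let $\mathcal C_v$ be the set of assigned keys routed through $v$. At stage $J$, let $\mathcal C_v$ consist of all keys of $\mathcal K$ with the address of $v$. At every stage $j$, each block thus has a fixed pool of at most $Q^j$ candidate keys.

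Any $2k+2$ affinely independent keys receive the same stage-$j$ address with probability $Q^{-(j+1)(2k+1)}$. The probability that some $\mathcal C_v$ contains such keys is therefore at most
$$\sum_{j=0}^JQ^{J-j}Q^{j(2k+2)}Q^{-(j+1)(2k+1)}\le(k+1)Q^{-k-1}\le\tfrac12Q^{-k}.$$
Outside this event, every $\mathcal C_v$ has affine dimension at most $2k$ over $\mathbb F_2$, so $|\mathcal C_v|\le4^k$.

Condition on such address maps, and consider an edge $w\to v$. A given tag map fails to be injective on $\mathcal C_w\cup\mathcal C_v$ with probability at most $2\cdot16^k/Q\le Q^{-1/2}$. All tags fail with probability at most $Q^{-2k-4}$. There are at most $Q^{k+3}$ edges. Hence, with total probability at least $1-Q^{-k}$, every edge has an injective tag.

On this event, set the inputs as prescribed. Set every variable derivable from the inputs equal to one to one as well, and set the rest to zero. This satisfies every rule. We claim that:

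- $W_v[m,u,m',u']=1$ only if some $z\in\mathcal C_v$ has $h_m(z)=u$ and $h_{m'}(z)=u'$;
- $B_v[t,u,f]=1$ only if some $z\in\mathcal C_v$ has $h_t(z)=u$ and $f\in\Gamma(z)$.

The first claim holds at stage 0, since a port has at most one key. In (9), take $t$ to be the injective tag of the edge. The three premises then concern the same key of $\mathcal C_w$, and the third says that this key is routed to $v$. The first claim follows by induction.

The second claim holds at stage $J$ by definition. In (10), take $t'$ to be the injective tag. The two premises then concern the same key, which lies in $\mathcal C_w$. The second claim follows by backward induction. At stage 0 it gives (b). ∎

Lemma 3(a) amplifies an input error by $\Lambda$. We will consult the table two levels ahead in the tree, so that the ratio $q$ between successive scales absorbs this loss.

**Proof of Theorem 1.** First consider the players who have one given shape $V$. Call a quantity *small* if it is at most $\exp(C\sqrt{\ell\ln\ell})$. Products of a bounded number of small quantities are small.

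*Step 1: parameters and polytope.* Set
$$k=3+\big\lceil\sqrt{\ell/\ln\ell}\,\big\rceil,\qquad q=\left\lceil\max\left\{23\Lambda,\ \Big(\frac{1536p^2}{r\eta}\Big)^{1/(k-2)}\right\}\right\rceil,$$
where $\Lambda=(4k+8)^{5k}$. The numbers $q$ and $1/\theta_k$ are small.

Stop the tree at the first level $\bar k$ with $\delta_{\bar k}\le r\eta/2$. Then $3\le\bar k\le k$ and $\delta_{\bar k}>r\eta/(2q)$. By Lemma 1, the number of nodes is at most a small multiple of $\eta^{-(n-1)/2}$. Define
$$P^0=\{a\in\mathbb R^n:\ \varphi_c(a)\ge0\text{ for all nodes }c\text{ of level }\bar k\}.$$
Lemma 2(b) gives $P^0\subseteq V$. If $a\in(1+\eta)^{-1}V$, then $s_c(a)\ge r\eta/2\ge\delta_{\bar k}$ for every $c$. By Lemma 2(a),
$$(1+\eta)^{-1}V\subseteq P^0\subseteq V.$$
Thus $P_i=\bar a_i+(1+\eta)M_iP^0$ satisfies (5).

*Step 2: letters and keys.* Colour the nodes of each level so that two nodes relevant to a common point of $V$ have different colours. By Lemma 1 with $M=15q^2$, greedy colouring uses a small number of colours.

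The *letter* of a node $c$ is the pair consisting of its colour and its matrix $A_c$, with $A_c$ the identity at level 1. By Lemma 2(c), the number of letters is small. Write $A(j)$ for the matrix in the letter $j$.

Embed the letters and a blank symbol $*$ in an alphabet $\Sigma$. Its size $Q$ can be chosen to be a small power of two with $Q\ge2^{10k}$ and $Q^{k-2}\ge N/\beta$.

The *word* of a node lists the letters on its path from level 1, padded with blanks to length $k$. Siblings have different colours, because they are relevant to any point of $V$ at which their parent's function $s_c$ vanishes. Hence a word determines its node.

Apply Lemma 3 with the words of the nodes of levels $1,\dots,\bar k-2$ as keys, and with $\mathcal F=\Sigma^2$. The word of $c$ has label $(j',j'')$ if $c$ has a child with letter $j'$ that has a child with letter $j''$. Give each player one port $(l,j)$ for each $1\le l\le\bar k-2$ and each letter $j$. There are at most $NkQ\le Q^k$ ports in all.

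*Step 3: the rows of one player.* We omit the player index. Besides its port variables, the player has variables
$$a\in\mathbb R^n,\qquad y[l,j,j']\in[0,1]\ \ (1\le l\le\bar k),\qquad e[l,j']\in\mathbb R^{2p}\ \ (2\le l\le\bar k).$$
Here $j,j'$ range over letters, except that $j=*$ in $y[1,j,j']$. Let $c_2$ be the node of level 2, and let $j_1,j_2$ be the letters on levels 1 and 2. Impose
$$\begin{gathered}
y[1,*,j_1]=y[2,j_1,j_2]=1,\qquad e[2,j_2]=\varphi_{c_2}(a),\\
\|e[l,j]\|_\infty\le5\delta_l,\qquad e[\bar k,j]\ge0.
\end{gathered}\tag{11}$$
For $l\le\bar k-2$, impose the rules
$$\begin{aligned}
I[(l,j'),m,u]&\leftarrow I[(l-1,j),m,u],\ y[l,j,j']&&(m<l),\\
I[(l,j'),l,j']&\leftarrow y[l,j,j'],\\
I[(l,j'),m,*]&\leftarrow y[l,j,j']&&(m>l).
\end{aligned}\tag{12}$$
For $2\le l<\bar k$ and all letters $j,j',j''$, impose
$$\begin{aligned}
A(j'')e[l,j']-e[l+1,j'']\ \ge\ \Big(&\delta_{l+1}\big(y[l,j,j']-y[l+1,j',j'']\big)\\
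&-11\delta_l\big(1-O[(l-1,j),(j',j'')]\big)\Big)\mathbf 1.
\end{aligned}\tag{13}$$

*Step 4: every solution has $a\in P^0$.* Take a path $c_1,\dots,c_{\bar k}$ in the tree, with letters $j_1,\dots,j_{\bar k}$. Put $j_0=*$ and
$$\bar y_l=1-y[l,j_{l-1},j_l]\ge0.$$
By (11), $\bar y_1=\bar y_2=0$. If $z$ is the word of $c_l$ and $l\le\bar k-2$, induction in (12) gives
$$1-I[(l,j_l),m,z_m]\le\bar y_1+\dots+\bar y_l\qquad\text{for all }m.$$
Lemma 3(a) then gives
$$1-O[(l-1,j_{l-1}),(j_l,j_{l+1})]\le\Lambda\sum_{m<l}\bar y_m\qquad(2\le l<\bar k).$$

Let $\alpha_{\bar k}$ be any probability vector in $\mathbb R^{2p}$, and define $\alpha_l=A(j_{l+1})^{\mathrm T}\alpha_{l+1}$. These are probability vectors. By Lemma 2(c) and (11),
$$\alpha_2^{\mathrm T}e[2,j_2]=\alpha_{\bar k}^{\mathrm T}\varphi_{c_{\bar k}}(a).$$
Take (13) with the letters $(j_{l-1},j_l,j_{l+1})$, multiply it by $\alpha_{l+1}^{\mathrm T}$, and sum over $l$. The left sides telescope. Since $e[\bar k,j_{\bar k}]\ge0$, we obtain
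$$\alpha_{\bar k}^{\mathrm T}\varphi_{c_{\bar k}}(a)\ge\sum_{l=2}^{\bar k-1}\Big(\delta_{l+1}(\bar y_{l+1}-\bar y_l)-11\Lambda\delta_l\sum_{m<l}\bar y_m\Big).$$
For $m\ge3$, the coefficient of $\bar y_m$ on the right is at least
$$\delta_m-\delta_{m+1}-11\Lambda\sum_{l>m}\delta_l\ \ge\ \delta_m\Big(1-\frac{1+22\Lambda}q\Big)\ \ge\ 0.$$
Hence $\varphi_{c_{\bar k}}(a)\ge0$. The path was arbitrary, so $a\in P^0$. This holds for every outcome of the random maps.

*Step 5: a fixed profile is feasible with high probability.* Fix a point $a\in P^0\subseteq V$ for each player. On each level, at most one node with a given letter is near $a$. Make the following assignments.

- If a near node $c$ of level $l$ has letter $j$, set $e[l,j]=\varphi_c(a)$ and assign its word to port $(l,j)$, when that port exists. Otherwise set $e[l,j]=0$ and leave the port empty.
- Set $y[l,j,j']=1$ if a near node of level $l$ has letter $j'$ and parent letter $j$, where the parent letter at level 1 is $*$. Otherwise set it to zero.

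With probability at least $1-Q^{-k}\ge1-\beta/N$, Lemma 3(b) supplies the lookup variables for all these players at once. The constraints (11) follow from Lemma 2(a) and $a\in P^0$. The rules (12) hold because the parent of a near node is near.

It remains to check (13). If its output variable is zero, its left side is at least $-(5\delta_l+5\delta_{l+1})\mathbf 1$ and its right side is at most $(\delta_{l+1}-11\delta_l)\mathbf 1$. So it holds.

If the output variable is one, a near node of level $l-1$ with letter $j$ has a child $c'$ with letter $j'$, and $c'$ has a child $c''$ with letter $j''$. Both are relevant to $a$. By the colouring, no other near node on their respective levels has their letters. There are three cases.

- If $c'$ is not near, neither is $c''$, and both sides of (13) vanish.
- If both are near, both sides vanish by Lemma 2(c).
- If only $c'$ is near, (13) reads $\varphi_{c''}(a)\ge\delta_{l+1}\mathbf 1$, which is Lemma 2(a).

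*Step 6: assembly.* Build this system for each of the $\tau$ shapes. For player $i$, add the equation $a_i=\bar a_i+(1+\eta)M_ia$, using that player's copy of $a$. Let $\boldsymbol R$ be the projection onto $(a_1,\dots,a_N)$.

Step 4 gives (i). Step 5 and a union bound over the shapes give (ii). Each player contributes a small number of rows and columns, and Lemma 3(c) bounds the shared part. This gives (iii). ∎

The saving cannot be obtained by treating the players separately. The next result, proved in Appendix B, adapts the rounding argument of Rothvoß (2013) to random approximations.

**Theorem 2.** *For each $n\ge2$ there is $c_n>0$ such that, for all sufficiently small $\eta$, some $1/2$-admissible shape $V$ has the following property. Let $R\subset\mathbb R^n$ be a random lifted polyhedron with at most $m$ rows. If $R\subseteq(1+\eta)V$ always, and $\Pr(a\in R)\ge9/10$ for each $a\in V$, then*
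$$m\ge c_n\,\frac{\eta^{-(n-1)/4}}{\sqrt{\ln(1/\eta)}}.$$

**Remark 1.** Take $\mathcal U_i=V$ for all $i$. Suppose that a system with properties (i) and (ii) of Theorem 1 splits into one block per player, with no shared variables. Its projection onto $a_i$ is either empty or described by block $i$. So Theorem 2 bounds the worst-case size of every block. Applied to the whole system, it also shows that $\eta^{-o(1)}$ rows per player are possible only when $N$ is at least a positive power of $1/\eta$.

## 5. Distributed algorithm and analysis

Draw the system of Theorem 1 once, independently of the costs. Divide its rows and the columns of $E$ evenly among the players. Player $i$ holds:

- its action $x_i$ and a vector $\zeta_i\in\mathbb R^n$, attached to the columns of $D$ for $a_i$;
- a multiplier $\lambda_j$ for each of its rows and a variable $\chi_t$ for each of its columns of $E$;
- a price estimate $\gamma_i$ and a consensus variable $\nu_i$.

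Choose $\boldsymbol b\in\mathbb R^N$ with $\mathbf 1^{\mathrm T}\boldsymbol b=b_0$. Let $\Delta_{ij}=d_j$ if player $i$ holds row $j$, and $\Delta_{ij}=0$ otherwise.

**Assumption 3.**

- The players exchange $(\gamma_i,\nu_i)$ over a connected undirected graph with Laplacian $L$, and each observes the actions that enter its cost.
- The holders of a row and a column can communicate whenever the corresponding entry of $[D\ E]$ is nonzero.

By Theorem 1(iii), after enlarging the constant in $H$, each player holds at most
$$\Big(1+\frac{\tau\eta^{-(n-1)/2}}N\Big)H \tag{14}$$
scalar states. It reads at most that many through the links in the second part of Assumption 3.

The dynamics are those of Chen et al. (2021), adapted to the shared equations in (4). Below, $[\,\cdot\,]_{\mathcal S}$ denotes projection onto the tangent cone of $\mathcal S$ at the current state.

**Algorithm 1.** Start with $\boldsymbol x\in\boldsymbol\Omega$, $\lambda\ge0$, $\gamma\ge0$ and arbitrary $\zeta,\chi,\nu$. Follow
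$$\begin{aligned}
\dot{\boldsymbol x}&=[-F(\boldsymbol x)+\zeta]_{\boldsymbol\Omega},&\dot\zeta&=D^{\mathrm T}\lambda-\boldsymbol x,\\
\dot\lambda&=[-\Delta^{\mathrm T}\gamma-D\zeta-E\chi]_{\mathbb R^m_+},&\dot\chi&=E^{\mathrm T}\lambda,\\
\dot\gamma&=[\Delta\lambda-\boldsymbol b-L\gamma-L\nu]_{\mathbb R^N_+},\qquad&\dot\nu&=L\gamma.
\end{aligned}\tag{15}$$

We first describe the equilibrium of the uncompressed model. Choose $G,\kappa>0$ such that
$$|\nabla_{x_i}J_i(\boldsymbol x)^{\mathrm T}(x_i'-x_i)|\le G,\qquad\|M_i^{\mathrm T}x_i\|\le\kappa$$
for all $i$, $\boldsymbol x\in\boldsymbol\Omega$ and $x_i'\in\Omega_i$.

**Lemma 4.** *Let Assumptions 1 and 2 hold, let $\kappa\eta\le\mu/2$, and put $\varepsilon=2G\kappa\eta/\mu$. Let $\boldsymbol x^*$ be the variational GNE of (2), and let $\boldsymbol x^P$ be that of the game with $P_i$ in place of $\mathcal U_i$. Then:*

*(a) $\boldsymbol x^P$ is feasible for (2), and $\frac1N\|\boldsymbol x^P-\boldsymbol x^*\|^2\le\varepsilon/\omega$.*

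*(b) $\boldsymbol x^P$ is an $\varepsilon$-GNE of (2) with some capacity $b'\in[b_0-N\kappa\eta,\ b_0]$.*

*(c) $\boldsymbol x^P$ is an $(N+1)\varepsilon$-GNE of (2) with its original capacity.*

**Proof.** By (5), $\sigma_{\mathcal U_i}\le\sigma_{P_i}\le\sigma_{\mathcal U_i}+\kappa\eta$ on $\Omega_i$. Thus $\sigma_{\boldsymbol P}(\bar{\boldsymbol x})\le b_0-N\mu/2$, both equilibria exist and are unique, and $\boldsymbol x^P$ is feasible for (2).

Slater's condition gives $\gamma^P\ge0$ and $\boldsymbol a^P\in\boldsymbol P$ with
$$\begin{gathered}
(\boldsymbol a^P)^{\mathrm T}\boldsymbol x^P=\sigma_{\boldsymbol P}(\boldsymbol x^P)\le b_0,\qquad\gamma^P\big(b_0-\sigma_{\boldsymbol P}(\boldsymbol x^P)\big)=0,\\
\big(F(\boldsymbol x^P)+\gamma^P\boldsymbol a^P\big)^{\mathrm T}(\boldsymbol x-\boldsymbol x^P)\ge0\qquad(\boldsymbol x\in\boldsymbol\Omega).
\end{gathered}\tag{16}$$
Taking $\boldsymbol x=\bar{\boldsymbol x}$ yields $\gamma^P\le2G/\mu$. Taking $\boldsymbol x=\boldsymbol x^*$ yields
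$$F(\boldsymbol x^P)^{\mathrm T}(\boldsymbol x^P-\boldsymbol x^*)\le\gamma^PN\kappa\eta\le N\varepsilon.$$
Since $F(\boldsymbol x^*)^{\mathrm T}(\boldsymbol x^P-\boldsymbol x^*)\ge0$, strong monotonicity gives (a).

By convexity and (16), a deviation to $x_i$ lowers the cost of player $i$ by at most
$$\gamma^P\big(\sigma_{\mathcal U_i}(x_i)-\sigma_{\mathcal U_i}(x_i^P)+\kappa\eta\big).$$
If $\gamma^P=0$, take $b'=b_0$. Otherwise take $b'=\sum_i\sigma_{\mathcal U_i}(x_i^P)$, which lies in the stated interval by complementarity. A deviation feasible at a capacity $b\ge b'$ then gains at most $\gamma^P(b-b'+\kappa\eta)$. The choices $b=b'$ and $b=b_0$ give (b) and (c). ∎

With high probability, compression adds no error to these bounds.

**Theorem 3.** *Let Assumptions 1–3 hold, with $\eta,\beta\in(0,1/10]$ and $\kappa\eta\le\mu/2$. With probability at least $1-\beta$, the variational GNE of the game with joint uncertainty set $\boldsymbol R$ is exactly $\boldsymbol x^P$. On the same event, every trajectory of Algorithm 1 is bounded and satisfies $\boldsymbol x(t)\to\boldsymbol x^P$. The number of states per player is at most (14).*

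**Proof.** Fix $(\gamma^P,\boldsymbol a^P)$ from (16). This pair does not depend on the random system. By Theorem 1(ii), with probability at least $1-\beta$ there is $w^P$ with $D\boldsymbol a^P+Ew^P\le d$. Assume this event.

Since $\boldsymbol R\subseteq\boldsymbol P$, the profile $\boldsymbol x^P$ is feasible in the game with $\boldsymbol R$. Every feasible $\boldsymbol x$ in that game satisfies $(\boldsymbol a^P)^{\mathrm T}\boldsymbol x\le b_0$. Hence (16) gives $F(\boldsymbol x^P)^{\mathrm T}(\boldsymbol x-\boldsymbol x^P)\ge0$, and $\boldsymbol x^P$ is the unique variational GNE.

Next we construct an equilibrium of (15). The pair $(\boldsymbol a^P,w^P)$ maximizes $\boldsymbol a^{\mathrm T}\boldsymbol x^P$ subject to $D\boldsymbol a+Ew\le d$. Let $\lambda^\circ$ be an optimal dual solution. It satisfies (4) at $\boldsymbol x^P$, together with
$$d^{\mathrm T}\lambda^\circ=\sigma_{\boldsymbol P}(\boldsymbol x^P),\qquad(\lambda^\circ)^{\mathrm T}(d-D\boldsymbol a^P-Ew^P)=0.$$
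Set $\zeta^\circ=-\gamma^P\boldsymbol a^P$, $\chi^\circ=-\gamma^Pw^P$ and $\gamma^\circ=\gamma^P\mathbf 1$. Since the graph is connected, there is $\nu^\circ$ with
$$L\nu^\circ=\Delta\lambda^\circ-\boldsymbol b+\tfrac1N(b_0-d^{\mathrm T}\lambda^\circ)\mathbf 1.$$
At $z^\circ=(\boldsymbol x^P,\lambda^\circ,\gamma^\circ,\zeta^\circ,\chi^\circ,\nu^\circ)$, the three vectors projected in (15) are
$$-F(\boldsymbol x^P)-\gamma^P\boldsymbol a^P,\qquad-\gamma^P(d-D\boldsymbol a^P-Ew^P),\qquad-\tfrac1N(b_0-d^{\mathrm T}\lambda^\circ)\mathbf 1.$$
Each lies in the corresponding normal cone, and the other three right sides vanish. So $z^\circ$ is an equilibrium.

Write (15) in the form of (F3). Up to a constant vector, $\Phi$ is the sum of $F$ in the $\boldsymbol x$ block, $L$ in the $\gamma$ block, and a skew-symmetric linear map. It is therefore monotone, and for almost all $t$,
$$\frac{\mathrm d}{\mathrm dt}\,\tfrac12\|z-z^\circ\|^2\le-\omega\|\boldsymbol x-\boldsymbol x^P\|^2.$$
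Thus $z$ is bounded and $\|\boldsymbol x-\boldsymbol x^P\|^2$ is integrable. Since $\boldsymbol x(t)$ is Lipschitz by (F3), it converges to $\boldsymbol x^P$. ∎

**Remark 2.** Success can be checked afterwards. A variational GNE of the game with $\boldsymbol R$ equals $\boldsymbol x^P$ if and only if it satisfies $\sum_i\sigma_{P_i}(x_i)\le b_0$. This holds because the feasible set for $\boldsymbol R$ contains the feasible set for $\boldsymbol P$.

**Example 1.** Let $n=2$, and let all uncertainty sets be affine images of one arbitrary convex set. Suppose that $G$, $\kappa$ and $\mu$ do not depend on $N$. Take $\beta=N^{-10}$, and let $\eta$ be a sufficiently small constant multiple of $N^{-2}$.

By Lemma 4(c) and Theorem 3, with probability at least $1-N^{-10}$, Algorithm 1 converges to a robustly feasible $(1/N)$-GNE of the original game. At this accuracy, the worst-case numbers of multipliers compare as follows.

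| Description of the uncertainty | Multipliers per player |
|---|---|
| One explicit polygon per player | $\Theta(N)$ |
| One lifted polyhedron per player (Theorem 2) | at least $N^{1/2-o(1)}$ |
| Shared system (Theorem 1) | $N^{o(1)}$ |

## 6. Conclusion

For planar or uniformly curved uncertainty sets, the polynomial cost of polyhedral approximation can be paid once per shape. A large population can share that cost through a random sparse system, and with high probability it obtains the same equilibrium as the full polyhedral model. Separate descriptions cannot achieve this saving in the worst case.

Several questions remain. We do not know whether the randomization can be removed, or whether the factor $H$ can be made polylogarithmic. The results do not cover arbitrary convex shapes for $n\ge3$, and they give no saving when every player has a different shape. It would also be useful to know how much of the saving survives on a prescribed communication graph.

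## Appendix A. Proof of Lemma 1

*Case $n\ge3$.* Let $v$ be the point given by (3) for the direction $\xi'$. It maximizes $\xi'^{\mathrm T}a$ over $V$. The outer ball gives
$$s_\xi(v)\le\frac{\|\xi-\xi'\|^2}{2r},\qquad\|a-v\|^2\le\frac{2s_{\xi'}(a)}r\quad(a\in V).$$
Also,
$$s_\xi(a)-s_{\xi'}(a)=s_\xi(v)+(\xi-\xi')^{\mathrm T}(v-a).$$
If $\|\xi-\xi'\|\le\theta\sqrt{r\delta}/4$, it follows that
$$|s_\xi(a)-s_{\xi'}(a)|\le\frac{\theta^2\delta}{32}+\frac\theta4\sqrt{2\delta s_{\xi'}(a)}\le\frac\theta4\big(s_{\xi'}(a)+\delta\big),$$
and hence $\rho_\delta(\xi,\xi')\le\theta$. The points of $Y$ are therefore more than $\theta\sqrt{r\delta}/4$ apart in Euclidean distance. Packing on the sphere gives the first bound.

For the second, use the inner ball in (3) for the direction of $\xi+\xi_0$, or for any direction if this sum is zero. For every $a\in V$,
$$s_\xi(a)+s_{\xi_0}(a)\ge\sigma_V(\xi)+\sigma_V(\xi_0)-\sigma_V(\xi+\xi_0)\ge r\big(2-\|\xi+\xi_0\|\big)\ge\frac r4\|\xi-\xi_0\|^2.$$
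The points to be counted thus lie within $\sqrt{8M\delta/r}$ of $\xi_0$. Packing in this cap gives the bound.

*Case $n=2$.* Parametrize a side of the square by $t\in[-1,1]$. For each $a\in V$, the function $t\mapsto s_t(a)$ is nonnegative, convex and 2-Lipschitz. Fix $a$, and consider the interval $\mathcal I=\{t:s_t(a)\le M\delta\}$. Let $u(t)$ be the distance from $t$ to the ends of $\mathcal I$. Convexity gives $|\partial_ts_t(a)|\le M\delta/u(t)$ almost everywhere on $\mathcal I$.

For any $a'\in V$, the function $s_t(a')-s_t(a)+M\delta$ is affine in $t$ and nonnegative on $\mathcal I$. Its slope is therefore at most $(s_t(a')+M\delta)/u(t)$ in absolute value. Consequently,
$$\big|\partial_t\ln(s_t(a')+\delta)\big|\le\min\{2M/u(t),\ 2/\delta\}.$$
The right side does not depend on $a'$, and its integral over $\mathcal I$ is at most $CM\ln(2+1/\delta)$. Hence
$$|Y\cap\mathcal I|\le C(M/\theta)\ln(2+1/\delta). \tag{A.1}$$

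Take the polygon from (F2). Every $\xi\in\Xi$ satisfies $s_\xi(a)\le2\delta$ at one of its vertices $a$. Applying (A.1) with $M=2$ to each vertex and each side of the square gives the first bound.

For the second, the cap $\{a\in V:s_{\xi_0}(a)\le M\delta\}$ lies in a strip of width at most $M\delta$. Let $a_-$ and $a_+$ be points of the cap that are extreme along the strip. Every point of the cap is within $M\delta$ of the segment $[a_-,a_+]$. Each direction $\xi$ to be counted therefore satisfies $\min\{s_\xi(a_-),s_\xi(a_+)\}\le3M\delta$. These directions lie in eight intervals, and (A.1) applies to each with $3M$ in place of $M$. ∎

## Appendix B. Proof of Theorem 2

*Step 1: a family of shapes.* Let $K$ be a large constant depending on $n$. Choose unit vectors $u_1,\dots,u_T$ with pairwise distances greater than $2K\sqrt\eta$, where $T\ge c\,\eta^{-(n-1)/2}$ and $c>0$ depends only on $n$. Fix a smooth function $\psi:\mathbb R^n\to[0,1]$, supported in the unit ball, with $\psi(0)=1$.

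For nonempty $Z\subseteq\{1,\dots,T\}$, let $g_Z$ be the positively homogeneous function of degree one given on the unit sphere by
$$g_Z(\xi)=1-3\eta\sum_{i\notin Z}\psi\Big(\frac{\xi-u_i}{K\sqrt\eta}\Big).$$
On the sphere, $g_Z-1$ has $C^2$ norm $O(K^{-2})$ once $K\sqrt\eta\le1$. For large $K$, both $g_Z-\frac12\|\cdot\|$ and $2\|\cdot\|-g_Z$ are therefore convex.

Thus $g_Z$ is the support function of a body $V_Z$ that has $\mathbf B_{1/2}(0)$ as a Minkowski summand and is itself a summand of $\mathbf B_2(0)$. This gives (3) with $r=1/2$. Since $1/2\le g_Z\le1$ on the sphere, $V_Z$ is $1/2$-admissible. If $i\in Z$, then $u_i=\nabla g_Z(u_i)\in V_Z$. If $i\notin Z$, then $(1+\eta)g_Z(u_i)\le1-2\eta$.

Suppose that every $V_Z$ has a random approximation as in the theorem, with at most $m$ rows. Add trivial rows so that there are exactly $m$. By averaging, some outcome $R_Z$ contains $u_i$ for all $i$ in a set $Z'\subseteq Z$ with $|Z'|\ge0.9|Z|$.

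*Step 2: a short code for $R_Z$.* For $i\in Z'$, choose a lift of $u_i$, and let $s^i\in\mathbb R^m_+$ be its vector of row slacks. For $j\notin Z$, linear programming duality gives $\lambda^j\ge0$ with
$$\sigma_{R_Z}(u_j)-u_j^{\mathrm T}u_i=(\lambda^j)^{\mathrm T}s^i\qquad(i\in Z').$$
The left side is at most 2. Rescale each coordinate of the $s^i$, and inversely that of the $\lambda^j$, so that its maximum over $i$ is 0 or 1. Where the maximum is 0, set that coordinate of every $\lambda^j$ to zero. Then $s^i\in[0,1]^m$ and $\lambda^j\in[0,2]^m$.

Put $m_1=m+n+1$, and define
$$z^i=(1,u_i,s^i)\in[-1,1]^{m_1},\qquad f^j=\big(\sigma_{R_Z}(u_j),-u_j,-\lambda^j\big)\in[-2,2]^{m_1}.$$
Then $(f^j)^{\mathrm T}z^i=0$. Choose among the $z^i$ a basis of their span with maximal volume. By Cramer's rule, every $z^i$ has coefficients in $[-1,1]$ in this basis.

Pad the basis with zero vectors to a list of $m_1$ vectors, and round all entries down to multiples of $\eta/(2m_1^2)$. Call the result the *code* of $Z$. There are at most $(6m_1^2/\eta)^{m_1^2}$ codes.

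*Step 3: counting.* Suppose that $Z_1$ and $Z_2$ have the same code, and that $i\in Z_1'\setminus Z_2$. Take $z^i$ from $Z_1$ and $f^i$ from $Z_2$. Expand $z^i$ in the basis of $Z_1$. The vector $f^i$ annihilates the basis of $Z_2$, and the two padded lists differ entrywise by at most $\eta/(2m_1^2)$. Hence $|(f^i)^{\mathrm T}z^i|\le\eta$. But
$$(f^i)^{\mathrm T}z^i\le\sigma_{R_{Z_2}}(u_i)-1\le-2\eta,$$
a contradiction.

Therefore $Z_1'\subseteq Z_2$, and likewise $Z_2'\subseteq Z_1$. So $Z_1$ and $Z_2$ differ in at most $T/5$ elements. A Hamming ball of radius $T/5$ contains at most $2^{3T/4}$ sets, which gives
$$(6m_1^2/\eta)^{m_1^2}\ge(2^T-1)\,2^{-3T/4}.$$
For small $\eta$, this fails when $m<c_n\eta^{-(n-1)/4}/\sqrt{\ln(1/\eta)}$ and $c_n$ is sufficiently small. Some $V_Z$ therefore has the stated property. ∎

## References

Aghassi, M., & Bertsimas, D. (2006). Robust game theory. *Mathematical Programming*, 107, 231–273.

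Alon, N., Dietzfelbinger, M., Miltersen, P. B., Petrank, E., & Tardos, G. (1999). Linear hash functions. *Journal of the ACM*, 46, 667–683.

Arya, S., da Fonseca, G. D., & Mount, D. M. (2017). Optimal approximate polytope membership. In *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*.

Ben-Tal, A., & Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 193–205.

Bloom, B. H. (1970). Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 13, 422–426.

Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Bronstein, E. M. (2008). Approximation of convex sets by polytopes. *Journal of Mathematical Sciences*, 153, 727–762.

Chen, G., Ming, Y., Hong, Y., & Yi, P. (2021). Distributed algorithm for ε-generalized Nash equilibria with uncertain coupled constraints. *Automatica*, 123, 109313.

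Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 227–236.

Facchinei, F., & Pang, J.-S. (2003). *Finite-dimensional variational inequalities and complementarity problems*. Springer.

Fiorini, S., Rothvoß, T., & Tiwary, H. R. (2012). Extended formulations for polygons. *Discrete & Computational Geometry*, 48, 658–668.

Fochesato, M., Fabiani, F., & Lygeros, J. (2023). Generalized uncertain Nash games: Reformulation and robust equilibrium seeking. In *European Control Conference*.

Goemans, M. X. (2015). Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153, 5–11.

Hrubeš, P. (2020). On ε-sensitive monotone computations. *Computational Complexity*, 29.

Kwan, M., Sauermann, L., & Zhao, Y. (2022). Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society*, 375, 4209–4250.

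Liang, S., Yi, P., & Hong, Y. (2017). Distributed Nash equilibrium seeking for aggregative games with coupled constraints. *Automatica*, 85, 179–185.

Liu, M. (2026). Unbounded savings in the extension complexity of Cartesian products. arXiv:2611.33631.

Peng, H., Chen, G., Belgioioso, G., & Johansson, K. H. (2026). Distributed algorithm for robust Wardrop equilibrium in uncertain aggregative congestion games. arXiv:2606.01594.

Ranade, A. G. (1991). How to emulate shared memory. *Journal of Computer and System Sciences*, 42, 307–326.

Rockafellar, R. T. (1970). On the maximality of sums of nonlinear monotone operators. *Transactions of the American Mathematical Society*, 149, 75–88.

Rothvoß, T. (2013). Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming*, 142, 255–268.

Schneider, R. (2014). *Convex bodies: The Brunn–Minkowski theory* (2nd ed.). Cambridge University Press.

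Uhlig, D. (1974). On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Mathematical Notes*, 15, 558–562.

Xu, G., Chen, G., & Qi, H. (2023). Algorithm design and approximation analysis on distributed robust game. *Journal of Systems Science and Complexity*, 36, 480–499.
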